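# The Price of Testing Each Prototype Only Once

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem Definition:** Bhaskaran and Erat (2024) solve the problem of a firm that searches among prototypes with noisy tests of chosen fidelity, on the condition that no prototype is tested twice. We determine how much better the firm can do without that condition. **Methodology and Results:** Suppose that prototype values are independent and normal, with prior means no lower than the outside option, that noise is normal and independent across tests, and that the cost of a test per unit of precision does not rise with its precision. Then unlimited adaptive retesting improves on the fidelity-adjusted reservation price policy by a factor of at most $\lambda\approx2.4697$. The bound holds for any number of heterogeneous prototypes, with each fidelity fixed in advance to maximize that prototype's reservation price. The constant is exact: identical prototypes with costs proportional to precision approach it, even against single-test policies that choose fidelity dynamically. No finite bound survives if we drop the normal prior, the condition on means, or the condition on costs. **Managerial Insights:** Under these conditions, one well-sized test per prototype secures at least 40.49% of the best attainable profit. The worst case arises when tests are expensive relative to the firm's uncertainty and prototypes are plentiful.

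## 1 Introduction

A low-fidelity test often leaves the firm unsure whether to keep a design, and the natural response is to test it again. Index solutions to prototyping problems usually exclude this response. In the model of Bhaskaran and Erat (2024), the firm picks a fidelity for each prototype, measures it at most once, and follows a fidelity-adjusted version of the rule of Weitzman (1979). They leave repeated tests of the same prototype for future research.

Choosing the fidelity is a partial substitute for retesting, since the firm can buy the precision of many small tests at once. What it cannot buy is the option to stop partway through. This article finds the largest possible value of that option.

### One Panel or Many: An Illustrative Example

Consider a firm with a long list of interface designs. Relative to the current interface, each has a normal value with mean $0$ and standard deviation $\sigma$. Testers are paid equally and err independently, so a panel of precision $\tau^2$ costs $c\tau^2$. Suppose that $c$ is large relative to $\sigma^3$.

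With one panel per design, the firm earns at most about $0.1012\,\sigma^4/c$, however it sizes the panels. Alternatively, it can add testers a few at a time, dropping a design as soon as the evidence turns against it and continuing with a promising one until the evidence is strong. This earns nearly $0.25\,\sigma^4/c$.

The example raises two questions.

1. Can setup fees, volume discounts, cheaper tests, unequal prototypes, or a short list make the gain from retesting larger still?
2. Which features of the model keep the gain bounded?

Our main result, Theorem 1, answers the first question in the negative. For normal prototypes with nonnegative means, and for all costs with economies of scale in precision, the ratio of profits is at most

$$
\lambda\stackrel{\rm def}{=}\frac{1}{4\max_{z>0}\,z\,E(Z-z)^+}\approx 2.4697,\qquad Z\sim N(0,1).
$$

Theorem 2 makes the example rigorous and shows that $\lambda$ cannot be lowered. For the second question, Proposition 2 shows that none of the three conditions can be dropped.

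We review earlier work in §2 and set up the model in §3. The two theorems appear in §4. §5 treats cheap tests and the role of the assumptions, and §6 concludes. All proofs are in the Technical Appendix.

## 2 Review of Related Literature

Two streams of research bear on our question: comparisons of one-stage and sequential sampling, and approximation results for search with several kinds of inspection.

### 2.1 One-stage and sequential sampling

The costly sequential comparison of one normal mean with a known standard goes back to Chernoff (1961), Bather (1962), and Breakwell and Chernoff (1964). They obtain bounds and asymptotic expansions for the stopping boundary under linear costs. The threshold $1/(4c)$ in our example is the leading term of that boundary for expensive sampling. It also appears in the search model of Branco et al. (2012). The idea of bounding a stopping problem by an explicit solution of a related free-boundary problem, which we use, is Bather's.

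Frazier and Powell (2010) study the best one-stage batch. Chick and Frazier (2012) develop sequential selection procedures and compare them numerically with procedures based on one-stage lookahead; see also Chick et al. (2026). The maximization that defines $\lambda$ is the one behind the "27 percent rule" of Kelley (1939). Malloy et al. (2013) and Schmit et al. (2019) study the benefit of early abandonment when alternatives are plentiful, and our non-normal counterexample uses that mechanism.

The number $\lambda$ can be read off from the classical asymptotics for linear costs, and Theorem 2 is an elementary transfer of that calculation to search. The new content is that this limit is the worst case over all variances, all costs with economies of scale, and all pools of prototypes with nonnegative means. We know of no earlier constant-factor guarantee for single-test policies against unrestricted retesting in this model.

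### 2.2 Search with several kinds of inspection

When each alternative has a prescribed sequence of inspections, index policies remain optimal (Kleinberg et al., 2016; Vu et al., 2026). With a choice of inspections they generally do not (Doval, 2018). Constant-factor guarantees are known for policies that commit in advance to an inspection protocol for each alternative (Beyhaghi and Kleinberg, 2019; Chawla et al., 2024, 2025). In our setting such a protocol may itself retest adaptively, so these guarantees do not bound the loss from testing once. For general priors that loss is unbounded (Proposition 2).

We take our overall proof scheme from this literature. It bounds the optimum through one surrogate random variable per alternative (Whittle, 1980; Chawla et al., 2024), and then compares surrogates one alternative at a time (Scully and Doval, 2024). Our technical contribution is an explicit surrogate that is valid for tests of every size and loses nothing in the constant.

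## 3 Model of Prototyping with Retests

There are $N$ prototypes with independent values $\mathbf P_i\sim N(\mu_i,\sigma_i^2)$, where $\sigma_i>0$. A test of prototype $i$ at fidelity $\tau$ costs $w_i(\tau)$ and returns $\mathbf P_i+\epsilon$. The noise $\epsilon\sim N(0,1/\tau^2)$ is drawn independently for each test. The firm launches at most one prototype, and its outside option is $0$. Profit is the value launched less all testing costs.

**Assumption 1 (economies of scale).** *On $(0,\infty)$, each $w_i$ is positive, finite and nondecreasing, and $w_i(\tau)/\tau^2$ is nonincreasing.*

This covers a cost per tester $c\tau^2$, the same cost with a setup fee, and $c\tau^\alpha$ for $0\le\alpha\le2$. In particular it covers the cost $c\tau$ in the numerical examples of Bhaskaran and Erat (2024). A perfect test is available at cost $w_i(\infty)=\lim_{\tau\to\infty}w_i(\tau)$ when this limit is finite. Fidelity $0$ means no test and costs nothing, so an untested prototype may be launched.

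A policy chooses prototypes and fidelities on the basis of all past measurements, and stops after finitely many tests almost surely. Let $\mathrm{OPT}$ be the supremum of expected profit over all policies. Let $\mathrm{ONE}$ be the supremum over policies that test each prototype at most once. These may still choose fidelities dynamically.

### The Single-Test Plan

Write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. Let

$$L(z)=E(Z-z)^+=\phi(z)-z\bar\Phi(z).$$

After one test at fidelity $\tau$, the posterior mean of prototype $i$ is distributed as $\mu_i+s_i(\tau)Z$, where $s_i(\tau)=\sigma_i^2/\sqrt{\sigma_i^2+1/\tau^2}$. Its fidelity-adjusted reservation price is $\mu_i+r_i(\tau)$, where

$$
s_i(\tau)\,L\big(r_i(\tau)/s_i(\tau)\big)=w_i(\tau),\qquad s_i(0)=r_i(0)=0 .
$$

Call $r_i=\max_\tau r_i(\tau)\ge0$ the *premium* of prototype $i$. The Appendix checks that the maximum is attained. The *single-test plan* fixes a maximizing fidelity $\tau_i$ for each prototype and then follows the reservation price policy. Let $\mathrm{PLAN}$ be its expected profit, so that $\mathrm{PLAN}\le\mathrm{ONE}\le\mathrm{OPT}$.

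With independent prizes $X_i$, reservation prices $R_i$ and outside option $0$, the reservation price policy earns $E\max\{0,\max_i\min(X_i,R_i)\}$ (Kleinberg et al., 2016). Hence

$$
\mathrm{PLAN}=E\max\Big\{0,\ \max_i(\mu_i+K_i)\Big\},\qquad K_i\stackrel{\rm def}{=}\min\{s_i(\tau_i)Z_i,\ r_i\},\tag{1}
$$

where the $Z_i$ are independent standard normal variables.

## 4 The Exact Value of Retesting

### 4.1 A Guarantee for the Single-Test Plan

The following lemma bounds everything that future tests of one prototype can achieve, net of their cost, by a single bounded random variable.

**Lemma 1.** *Consider a normal prototype satisfying Assumption 1, with prior variance $\sigma^2$, premium $r$, and $K$ as in (1). There are a symmetric random variable $W$ with $|W|\le\lambda r$ and an exponent $\gamma\in\{1/2,3/4\}$ with the following properties.*

*(i) Let $V(x,v)=E\big(x+(v/\sigma^2)^\gamma W\big)^+$. From any posterior mean $x\in\mathbb R$ and posterior variance $v\le\sigma^2$, no test raises the expected value of $V$ by more than its cost.*

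*(ii) $\Pr(W>y)\le\Pr(\lambda K>y)$ for all $y\ge0$.*

The variable $W$ is a truncated normal. The difficulty in (i) is that the cost function is known only through $r$. Small tests cannot be very cheap, because economies of scale would then produce a single test with a premium above $r$. Large tests, however, can be heavily discounted, so a verification for infinitesimal tests is not enough. A log-convexity argument reduces all large tests to two: one reference fidelity and the perfect test.

**Theorem 1.** *Suppose that the prototypes are independent and normal, that $\mu_i\ge0$ for all $i$, and that Assumption 1 holds. Then, for every $N$,*

$$\mathrm{OPT}\le\lambda\cdot\mathrm{PLAN}.$$

The plan needs only a one-dimensional maximization for each prototype. Its fidelities do not depend on $N$, on the other prototypes, or on any measurement.

### 4.2 The Guarantee Cannot Be Improved

**Theorem 2.** *Let all prototypes be $N(0,1)$, with $w_i(\tau)=c\tau^2$. Then $0<\mathrm{ONE}\le1/(4\lambda c)$ for all $c>0$ and $N\ge1$. For every $\varepsilon>0$ and all sufficiently large $c$ and $N$,*

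$$\mathrm{OPT}\ge\frac{1-\varepsilon}{4c}.$$

*Consequently, over the instances of Theorem 1 with positive profit, both $\mathrm{OPT}/\mathrm{ONE}$ and $\mathrm{OPT}/\mathrm{PLAN}$ have supremum exactly $\lambda$.*

The retesting policy in the proof uses one fixed fidelity and never returns to a discarded prototype. Repetition alone therefore produces the whole factor $\lambda$. By contrast, dynamic choice of fidelity without repetition does not improve the worst-case guarantee at all.

## 5 Extensions

### 5.1 Arbitrary Means and Cheap Tests

Lemma 1 does not involve the prior mean. It therefore also limits the set of prototypes that are worth testing.

**Proposition 1.** *Consider one normal prototype satisfying Assumption 1, with arbitrary mean $\mu$ and premium $r$, against a sure alternative worth $y$.*

*(i) Some single test strictly improves on $\max\{\mu,y\}$ if and only if $|\mu-y|<r$. No policy does so if $|\mu-y|\ge\lambda r$.*

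*(ii) If $r\ge\sigma$, no policy improves on $\max\{\mu,y\}$ when*

$$(\mu-y)^2\ge r^2+\sigma^2\big[1+4\log(2+r^2/\sigma^2)\big].$$

Retesting thus widens the testing region by a factor of at most $\lambda$. The factor tends to $1$ as tests become cheap, in the sense that $r/\sigma\to\infty$.

### 5.2 Dependence on the Assumptions

**Proposition 2.** *No finite constant $M$ gives $\mathrm{OPT}\le M\cdot\mathrm{ONE}$ on all instances if any one of the following changes is made to the hypotheses of Theorem 1:*

*(i) negative prior means are allowed;*

*(ii) costs $c\tau^\alpha$ are allowed for some fixed $\alpha>2$;*

*(iii) two-point priors with mean zero are allowed, while noise remains normal and costs are $c\tau^2$.*

Part (iii) separates the two models of Bhaskaran and Erat (2024). Their reservation price theorem holds for general priors, but for general priors the restriction to one test can forfeit almost all of the profit. In their normal specification, under the conditions of Theorem 1, it cannot.

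## 6 Discussion & Conclusions

For normal prototypes with nonnegative means and economies of scale in testing, the worst-case price of testing once is exactly $\lambda\approx2.4697$. The premium $r$ gives the firm a simple diagnostic. With many similar prototypes, costs proportional to precision, and $r$ small relative to $\sigma$, staged testing can more than double the value of the search. When $r$ is large relative to $\sigma$, it barely changes which prototypes deserve a test.

The constant is sharp for the class of costs in Assumption 1. We do not claim that it is sharp for a particular cost such as $c\tau$, or for a fixed small $N$. We have also assumed that errors are independent across retests, so the model does not cover a bias shared by all tests of a prototype. Sharp constants for those settings are not determined here.

## References

Bather, J. A. 1962. Bayes procedures for deciding the sign of a normal mean. *Proc. Cambridge Philos. Soc.* **58** 599–620.

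Beyhaghi, H., R. Kleinberg. 2019. Pandora's problem with nonobligatory inspection. arXiv:1905.01428.

Bhaskaran, S., S. Erat. 2024. Optimal prototyping with noisy measurements. Manuscript, November 6.

Branco, F., M. Sun, J. M. Villas-Boas. 2012. Optimal search for product information. *Management Science* **58**(11) 2037–2056.

Breakwell, J., H. Chernoff. 1964. Sequential tests for the mean of a normal distribution II (large $t$). *Ann. Math. Statist.* **35** 162–173.

Chawla, S., D. Christou, T. Dang. 2025. Commitment gap via correlation gap. Preprint.

Chawla, S., D. Christou, A. Harlev, Z. Scully. 2024. Combinatorial selection with costly information. arXiv:2412.03860.

Chernoff, H. 1961. Sequential tests for the mean of a normal distribution. *Proc. Fourth Berkeley Symposium* **1** 79–91.

Chick, S. E., P. Frazier. 2012. Sequential sampling with economics of selection procedures. *Management Science* **58**(3) 550–569.

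Chick, S. E., Z. Li, L. J. Hong. 2026. Economics of selection in ranking & selection: Neither fixed-precision nor fixed-budget. arXiv:2611.13451.

Doval, L. 2018. Whether or not to open Pandora's box. *Journal of Economic Theory* **175** 127–158.

Frazier, P. I., W. B. Powell. 2010. Paradoxes in learning and the marginal value of information. *Decision Analysis* **7**(4) 378–403.

Kelley, T. L. 1939. The selection of upper and lower groups for the validation of test items. *Journal of Educational Psychology* **30** 17–24.

Kleinberg, R., B. Waggoner, E. G. Weyl. 2016. Descending price optimally coordinates search. *Proc. ACM Conference on Economics and Computation*. arXiv:1603.07682.

Malloy, M. L., G. Tang, R. D. Nowak. 2013. The sample complexity of search over multiple populations. arXiv:1209.1380.

Schmit, S., V. Shah, R. Johari. 2019. Optimal testing in the experiment-rich regime. arXiv:1805.11754.

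Scully, Z., L. Doval. 2024. Local hedging approximately solves Pandora's box problems with nonobligatory inspection. arXiv:2410.19011.

Vu, L., J. B. Choi, B. Ravindran, Z. Fu. 2026. The staged Pandora's box. arXiv:2611.02722.

Weitzman, M. L. 1979. Optimal search for the best alternative. *Econometrica* **47**(3) 641–654.

Whittle, P. 1980. Multi-armed bandits and the Gittins index. *J. Roy. Statist. Soc. B* **42**(2) 143–149.

## Technical Appendix

### Preliminaries

The identity

$$
L(z)/\phi(z)=\int_0^\infty u\,e^{-zu-u^2/2}\,du\tag{A.1}
$$

shows that $L/\phi$ is strictly decreasing and log-convex. Since $(zL)'=2L-\phi$, the function $zL(z)$ has a unique maximizer $z_*$ on $(0,\infty)$. Numerically, $z_*\approx0.61200$, $z_*L(z_*)\approx0.101228$ and $\lambda\approx2.46967$. All other numerical values below are rounded evaluations of elementary functions, $\phi$ and $\Phi$ at the stated points.

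The premium is attained. The two monotonicity conditions in Assumption 1 make $w$, and hence $r(\tau)$, continuous on $(0,\infty)$. As $\tau\to\infty$, $r(\tau)$ tends to $r(\infty)$ if $w(\infty)<\infty$, and to $-\infty$ otherwise. For $\tau\le1$ we have $w(\tau)\ge w(1)\tau^2$, whereas $s(\tau)L(\varepsilon/s(\tau))=o(\tau^2)$ for each $\varepsilon>0$. Thus $\limsup_{\tau\to0}r(\tau)\le0=r(0)$, and a maximizer exists.

### Proof of Lemma 1

Measure values and costs in units of $\sigma$, so that $\sigma=1$. Index tests by their precision $p=\tau^2$, and write $C(p)$ for the cost. From posterior variance $v$, a test leaves variance $v_p=v/(1+vp)$ and moves the posterior mean by $\sqrt{v-v_p}\,Z$. Put

$$
\ell(p)=sL(r/s),\qquad\text{where } s^2=\frac p{1+p}.
$$

No test has a premium above $r$, so

$$
C(p)\ge\ell(p)\quad\text{for all }p\in(0,\infty].\tag{A.2}
$$

Also $\ell(0)=0$, $\ell(\infty)=L(r)$, and

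$$
\ell'(p)=\tfrac12\,p^{-1/2}(1+p)^{-3/2}\,\phi\big(r\sqrt{1+1/p}\big).\tag{A.3}
$$

If $r=0$, take $W=0$. A test raises the expectation of $x^+$ by at most $\phi(0)\sqrt{v-v_p}\le\phi(0)s=\ell(p)$, which gives (i), and (ii) is trivial. A test at $v=0$ changes nothing. From now on, let $r>0$ and $0<v\le1$.

**The construction.** For $b>0$ and $T\in\{2/3,1\}$, let $W$ be $N(0,T)$ conditioned on $|W|\le b$. Let $f$ be its density on $[-b,b]$, and set

$$
\gamma=\frac1{2T},\qquad\kappa=\frac{f(b)}2,\qquad\eta=\frac{f(0)}{f(b)}-1=e^{b^2/(2T)}-1 .
$$

Let $H(x,a)=E(x+aW)^+$, so that $V(x,v)=H(x,v^\gamma)$. For (i) we must show that

$$
\Gamma(x,v,p)\stackrel{\rm def}{=}E\,V\big(x+\sqrt{v-v_p}\,Z,\ v_p\big)-V(x,v)\le C(p).
$$

For $a>0$, $H$ is continuously differentiable and $H_x$ is Lipschitz in $x$. With $\xi=x/a$,

$$
H_{xx}=\frac{f(\xi)}a\,1_{\{|\xi|\le b\}}\ \text{ a.e.},\qquad H_a=E\big[W1_{\{W>-\xi\}}\big]=T\big(f(\xi)-f(b)\big)1_{\{|\xi|\le b\}}\ge0 .
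$$

For $\theta\in[0,1]$, define

$$
h_\theta(\xi)=\tfrac12\big[f(b)+(1-\theta)(f(\xi)-f(b))\big]1_{\{|\xi|\le b\}} .
$$

This function is nonnegative, even, and nonincreasing in $|\xi|$, with $h_\theta(0)=\kappa[1+\eta(1-\theta)]$.

Let $a(u)$ be smooth and positive on $(0,v]$, with $\theta(u)=2Ta(u)a'(u)\in[0,1]$. Then $\frac12H_{xx}-a'H_a=h_\theta(x/a)/a$. The heat equation therefore gives, for finite $p$,

$$
E\,H\big(x+\sqrt{v-v_p}\,Z,\ a(v_p)\big)-H(x,a(v))=\int_{v_p}^v\frac1{a(u)}\,E\,h_{\theta(u)}\!\left(\frac{x+\sqrt{v-u}\,Z}{a(u)}\right)du.\tag{A.4}
$$

**Claim 1.** *If $T=1$, or if $T=2/3$ and $\eta\le5/2$, then $\Gamma(x,v,p)\le\kappa p$.*

*Proof.* Take $a(u)=u^\gamma$ in (A.4). If $T=1$, then $\theta=1$ and the integrand is at most $\kappa u^{-1/2}\le\kappa u^{-2}$. If $T=2/3$, then $\theta=\sqrt u$. The tangent-line inequality $1+\eta(1-y)\le y^{-\eta}$ then bounds the integrand by $\kappa u^{-3/4-\eta/2}\le\kappa u^{-2}$. Finally, $\int_{v_p}^vu^{-2}du=p$. ■

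For large tests we need a second bound. Fix $v$, let $\rho=v^{\gamma-1/2}\le1$ and $\theta=T\rho^2$, and define

$$
G_v(p)=E\,H\big(\sqrt{v-v_p}\,Z,\ \rho\sqrt{v_p}\big)-H(0,\rho\sqrt v),\qquad\omega(x)=1-(1+x)^{-1/2}.
$$

**Claim 2.** *We have $\Gamma(x,v,p)\le G_v(p)$ for all $x$ and $p\in(0,\infty]$. Moreover,*

$$
G_v(p)\le\frac{2\sqrt v}{\rho}\,h_\theta(0)\,\omega(vp),\qquad G_v(\infty)=\sqrt v\,\phi(0)-v^\gamma EW^+.\tag{A.5}
$$

*Proof.* Take $a(u)=\rho\sqrt u$, for which $\theta(u)$ is the constant $T\rho^2$. We have $a(v)=v^\gamma$ and $a(v_p)\ge v_p^\gamma$. Since $H_a\ge0$, the left side of (A.4) is at least $\Gamma(x,v,p)$.

The function $h_\theta$ is a mixture of indicators of centered intervals, and a normal variable of given variance is most likely to fall in such an interval when its mean is $0$. So the right side of (A.4) is largest at $x=0$, where it equals $G_v(p)$.

Replacing $h_\theta$ by $h_\theta(0)$ in (A.4) gives the inequality in (A.5). The statements for $p=\infty$ follow by continuity. ■

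**Claim 3.** *Let $0<p_0<\infty$. If $G_v(p_0)\le\ell(p_0)$ and $G_v(\infty)\le\ell(\infty)$, then $G_v\le\ell$ on $[p_0,\infty]$.*

*Proof.* Differentiate (A.4) at $x=0$, using $dv_p/dp=-v_p^2$ and $(v-v_p)/v_p=vp$. This gives

$$
G_v'(p)=v\,p^{-1/2}(1+vp)^{-3/2}\int h_\theta(\xi)\,\phi\!\left(\frac{\rho\xi}{\sqrt{vp}}\right)d\xi .
$$

Divide by (A.3) and write $\zeta=1/p$:

$$
\frac{G_v'(p)}{\ell'(p)}=2v\,e^{r^2/2}\left(\frac{1+\zeta}{v+\zeta}\right)^{3/2}\int h_\theta(\xi)\exp\!\left\{\frac\zeta2\left(r^2-\frac{\rho^2\xi^2}v\right)\right\}d\xi .
$$

The integral is log-convex in $\zeta$ by Hölder's inequality. So is $(1+\zeta)/(v+\zeta)$, because $v\le1$. The ratio is therefore convex in $\zeta$. Hence, for $D=\ell-G_v$, the set $\{p:D'(p)\ge0\}$ is an interval.

Suppose that $D(p_1)<0$ for some finite $p_1>p_0$. Since $D(0)=0$, $D(p_0)\ge0$ and $D(\infty)\ge0$, the derivative $D'$ is nonnegative somewhere in $(0,p_0)$, negative somewhere in $(p_0,p_1)$, and positive somewhere in $(p_1,\infty)$. This contradicts the interval property. ■

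**Claim 4.** *Under the hypothesis of Claim 1, property (i) holds if some $p_0\in(0,\infty)$ satisfies, for all $v\in(0,1]$,*

$$
\text{(a) }\ \kappa p_0\le\ell(p_0),\qquad\text{(b) }\ G_v(p_0)\le\ell(p_0),\qquad\text{(c) }\ G_v(\infty)\le L(r).
$$

*For $T=1$, it suffices that*

$$
\frac{p_0\,\phi(b)}{2(2\Phi(b)-1)}\le\ell(p_0)\qquad\text{and}\qquad\phi(b)\le L(r).\tag{A.6}
$$

*Proof.* For $p\le p_0$, Claim 1, (a), (A.2) and Assumption 1 give

$$\Gamma\le\kappa p\le p\,C(p_0)/p_0\le C(p).$$

For $p\ge p_0$, Claims 2 and 3 and (A.2) give $\Gamma\le G_v(p)\le\ell(p)\le C(p)$.

Now let $T=1$. The first condition in (A.6) is (a). Here $\rho=\theta=1$, and $\omega(x)\le x/2$, so (A.5) gives $G_v(p_0)\le\kappa p_0$ and hence (b). Finally, $EW^+=f(0)-f(b)\ge\phi(0)-\phi(b)$. Thus $G_v(\infty)\le\phi(b)$, which gives (c). ■

We now set $b=\lambda r$ and choose $T$ and $p_0$ according to the size of $r$.

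**Case A: $r\ge1/2$.** Take $T=1$ and $p_0=9/16$, so that $\ell(p_0)=\frac35L(5r/3)$. Since $2\Phi(b)-1\ge2\Phi(\lambda/2)-1\approx0.7831>25/32$, the left side of the first inequality in (A.6) is at most $\frac9{25}\phi(b)$. Both parts of (A.6) therefore follow from

$$
\psi_s(r)\stackrel{\rm def}{=}\log\frac{L(r/s)}{s\,\phi(\lambda r)}\ge0\qquad\text{for }s\in\{3/5,\,1\}\text{ and } r\ge1/2 .
$$

We can write

$$\psi_s(r)=\log\frac{L(r/s)}{\phi(r/s)}+\frac{(\lambda^2-s^{-2})r^2}2-\log s .$$

This is convex in $r$, by (A.1) and because $\lambda>5/3$. It is enough to check that $\psi_s$ and its derivative $\psi_s'(r)=\lambda^2r-\bar\Phi(r/s)/(sL(r/s))$ are positive at $r=1/2$. The values there are as follows.

| $s$ | $L(r/s)$ | $s\,\phi(\lambda r)$ | $\lambda^2r$ | $\bar\Phi(r/s)/(sL(r/s))$ |
|---|---|---|---|---|
| $3/5$ | 0.1133 | 0.1117 | 3.050 | 2.976 |
| $1$ | 0.1978 | 0.1861 | 3.050 | 1.560 |

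Both are positive in each row, which proves (i) in Case A.

**Case B: $0<r<1/2$.** Take $T=2/3$. Then $\eta\le e^{3\lambda^2/16}-1<2.14$, so Claim 1 applies. Jensen's inequality gives

$$
\frac1{f(b)}=\int_{-b}^be^{3(b^2-\xi^2)/4}d\xi\ge2b\,e^{b^2/2},\qquad\text{so}\qquad\kappa\le\frac{e^{-b^2/2}}{4b}.\tag{A.7}
$$

Let $z=z_*$ if $r\le1/4$, and $z=4/5$ otherwise. Put

$$t=r^2/z^2,\qquad p_0=t/(1-t),\qquad J=4\lambda zL(z).$$

Then $t<0.4$, $p_0<1$ and $\ell(p_0)=\sqrt t\,L(z)=tJ/(4b)$.

*Conditions (a) and (b).* Here $\rho=v^{1/4}$ and $\theta=\frac23\sqrt v$. Because $\eta\le3$,

$$
h_\theta(0)=\kappa\Big[1+\frac\eta3+\frac{2\eta}3(1-\sqrt v)\Big]\le\kappa\Big(1+\frac\eta3\Big)(2-\sqrt v)\le\kappa\Big(1+\frac\eta3\Big)v^{-1/2}.
$$

On $(0,1]$ we have $x\omega'(x)/\omega(x)=(1+\sqrt{1+x})/(2(1+x))\ge1/2$. Hence $\omega(vp_0)\le\sqrt v\,\omega(p_0)$. Substituting both bounds in (A.5), and using $\sqrt v/\rho\le1$,

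$$
G_v(p_0)\le2\kappa\Big(1+\frac\eta3\Big)\omega(p_0)=2\kappa\cdot\frac{2+e^{3b^2/4}}3\cdot\frac t{1+\sqrt{1-t}} .
$$

By (A.7), conditions (a) and (b) follow respectively from

$$
e^{-b^2/2}\le J(1-t),\tag{A.8}
$$

$$
\frac{2e^{-b^2/2}+e^{b^2/4}}3\le J\,\frac{1+\sqrt{1-t}}2.\tag{A.9}
$$

For fixed $z$, both $b^2$ and $t$ are linear in $r^2$. The left sides are thus convex in $r^2$ and the right sides are concave, so it suffices to check the endpoints of the two ranges. The first row below is exact, because $J=1$ at $z_*$ by the definition of $\lambda$.

| $z$ | $J$ | $r$ | (A.8) left | (A.8) right | (A.9) left | (A.9) right |
|---|---|---|---|---|---|---|
| $z_*$ | 1 | $0$ | 1 | 1 | 1 | 1 |
| $z_*$ | 1 | $1/4$ | 0.8265 | 0.8331 | 0.9176 | 0.9564 |
| $4/5$ | 0.9500 | $1/4$ | 0.8265 | 0.8572 | 0.9176 | 0.9262 |
| $4/5$ | 0.9500 | $1/2$ | 0.4665 | 0.5789 | 0.7990 | 0.8458 |

*Condition (c).* Let $k=b/\sqrt T$, so that $k<1.52$. Then

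$$
\frac{EW^+}b=\frac{\phi(0)-\phi(k)}{k(2\Phi(k)-1)} .
$$

This is half the mean of the density on $[0,1]$ proportional to $e^{-k^2u^2/2}$, so it decreases in $k$. Its value at $k=1.52$ is $0.2063$, which exceeds $1/(2\lambda)\approx0.2025$. Hence $EW^+\ge r/2$.

Using $v^{3/4}\ge1-\frac32(1-\sqrt v)$ in (A.5), we get

$$
G_v(\infty)\le\phi(0)-\frac r2-(1-\sqrt v)\Big(\phi(0)-\frac{3r}4\Big)\le\phi(0)-\frac r2\le L(r).
$$

The second step uses $3r/4<3/8<\phi(0)$. The third holds because the convex function $L$ lies above its tangent at $0$. This proves (i) in Case B.

**Property (ii).** Let $p$ be the precision chosen by the plan and $s^2=p/(1+p)$. We first show that

$$
s\ge r\quad\text{or}\quad s>1/2 .\tag{A.10}
$$

This is clear if $p=\infty$. Otherwise $C(p)=\ell(p)$, and for all $p'>p$,

$$\ell(p')/p'\le C(p')/p'\le C(p)/p=\ell(p)/p .$$

Thus $p\,\ell'(p)\le\ell(p)$. By (A.3), this says that $1-s^2\le2L(r/s)/\phi(r/s)$. If $r/s>1$, the right side is below $2L(1)/\phi(1)\approx0.6886<3/4$. This proves (A.10).

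For $y\ge b$ we have $\Pr(W>y)=0$. For $0\le y<b$ we have $\Pr(\lambda K>y)=\bar\Phi(y/(\lambda s))$, and there are two possibilities.

- If $s>1/2$, then $\lambda s>1\ge\sqrt T$. Symmetric truncation lowers tail probabilities, so $\Pr(W>y)\le\bar\Phi(y/\sqrt T)\le\bar\Phi(y/(\lambda s))$.
- If $s\ge r$, then $\lambda s\ge b$. The tail of $W$ is convex on $[0,b]$ and falls from $1/2$ to $0$. Since $\phi(0)<1/2$, we get $\Pr(W>y)\le\frac12(1-y/b)\le\bar\Phi(y/b)\le\bar\Phi(y/(\lambda s))$.

This proves (ii). ■

### Proof of Theorem 1

Take $W_i$ and $\gamma_i$ from Lemma 1, with all the $W_i$ and $K_i$ mutually independent.

**Claim 5.** *For arbitrary means, $\mathrm{OPT}\le E\max\{0,\max_i(\mu_i+W_i)\}$. This uses only that the $W_i$ are bounded, are centered, and satisfy Lemma 1(i).*

*Proof.* For posterior means $x_i$ and variances $v_i$, define

$$
U=E\max\Big\{0,\ \max_i\big(x_i+(v_i/\sigma_i^2)^{\gamma_i}W_i\big)\Big\},
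$$

where the expectation is over the $W_i$ only. Fix $i$, and let $Y$ be the maximum of $0$ and the terms with $j\ne i$. Then $U=E[Y+V_i(x_i-Y,v_i)]$, and testing $i$ does not change the law of $Y$. By Lemma 1(i), applied for each value of $Y$, no test raises $U$ in expectation by more than its cost.

Consider any policy. Let $\nu$ be its number of tests, $U_n$ the value of $U$ after $n$ tests, and $Q_n$ the cost of those tests. Summing the one-step bounds gives $EU_{\nu\wedge n}\le U_0+EQ_{\nu\wedge n}$.

We have $0\le U\le\sum_i(|x_i|+E|W_i|)$, and the posterior means are uniformly integrable martingales. Letting $n\to\infty$ therefore gives $EU_\nu\le U_0+EQ_\nu$. By Jensen's inequality, $U\ge\max\{0,x_1,\dots,x_N\}$, so $EU_\nu$ is at least the expected value launched. The policy thus earns at most $U_0$. ■

**Claim 6.** *If $\mu\ge0$ and $y\ge0$, then $E\max\{y,\mu+W\}\le E\max\{y,\lambda(\mu+K)\}$.*

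*Proof.* We compare $E(\mu+W-y)^+$ with $E(\lambda\mu+\lambda K-y)^+$. If $y\ge\mu$, integrating the tails in Lemma 1(ii) gives

$$E(W-(y-\mu))^+\le E(\lambda K-(y-\mu))^+\le E(\lambda\mu+\lambda K-y)^+.$$

Otherwise, let $d=\mu-y>0$. Since $\Pr(K\ge0)\ge1/2$, we have $E(K+d)^+\ge EK^++d/2$. Lemma 1(ii) gives $EW^+\le\lambda EK^+$. As $\lambda>2$,

$$
E(W+d)^+\le EW^++d\le\lambda\big(EK^++d/2\big)\le\lambda E(K+d)^+\le E(\lambda\mu+\lambda K-y)^+ .\qquad■
$$

In the bound of Claim 5, replace $\mu_i+W_i$ by $\lambda(\mu_i+K_i)$ for one $i$ at a time. At each step, the maximum of $0$ and the other terms is nonnegative and independent of $(W_i,K_i)$. By Claim 6, the expectation does not decrease. After $N$ steps it equals $\lambda\cdot\mathrm{PLAN}$, by (1). ■

### Proof of Theorem 2

We use two observations that hold for any independent priors.

**Claim 7.** *Let $\bar r\ge0$ be at least every prior mean. Suppose that every test of an untested prototype costs at least $E(X-\bar r)^+$, where $X$ is the resulting posterior mean. Then $\mathrm{ONE}\le\bar r$.*

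*Proof.* The posterior mean of whatever is launched is at most $\bar r+\sum_{i\text{ tested}}(X_i-\bar r)^+$. Given the history before a test, its term in this sum has expectation no greater than its cost. ■

Next, call a *trial* a rule that tests one prototype and then either launches it or discards it. Suppose that a trial launches with probability $q>0$ and has expected profit $g$. Applying it to $N$ identical prototypes in turn, until one is launched, earns

$$
\big(1-(1-q)^N\big)\,g/q .\tag{A.11}
$$

**Single tests.** Let $\bar r=1/(4\lambda c)$. For any fidelity, write $s=s(\tau)\le\tau$ and $z=\bar r/s$. Then

$$
E(sZ-\bar r)^+=\frac{s^2\,zL(z)}{\bar r}\le\frac{s^2}{4\lambda\bar r}=cs^2\le c\tau^2 .
$$

Claim 7 gives $\mathrm{ONE}\le1/(4\lambda c)$. Also $\mathrm{ONE}\ge\phi(0)s(\tau)-c\tau^2$, which is positive for small $\tau$.

**Retests.** Fix $\beta\in(0,1/2)$. Let $S_k$ be a random walk from $0$ with $N(0,\delta)$ steps, and let $\nu$ be its exit time from $(-\beta,1/2)$. This time has a geometric tail, and Wald's identities give $ES_\nu=0$ and $ES_\nu^2=\delta E\nu$.

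The overshoot $O$ is at most the size of the last step. Summing fourth powers of the steps up to $\nu$,

$$EO^4\le3\delta^2E\nu=3\delta\,ES_\nu^2\le3\delta\big(\tfrac12+2EO^2\big).$$

Since $(EO^2)^2\le EO^4$, it follows that $EO^2\to0$ as $\delta\to0$. Let $A=\{S_\nu\ge1/2\}$. Wald's identities now yield

$$
\Pr(A)\to\frac\beta{\beta+1/2},\qquad E[S_\nu1_A]\to\frac12\cdot\frac\beta{\beta+1/2},\qquad\delta E\nu\to\frac\beta2 .
$$

Hence

$$
\frac{E[S_\nu1_A]-\delta E\nu}{\Pr(A)}\to\frac14-\frac\beta2 .
$$

Given $\varepsilon\in(0,1)$, choose $\beta$ and then $\delta$ so that this ratio exceeds $(1-\varepsilon/2)/4$. Then choose $n$ so that it still does when $\nu$ is replaced by $\nu\wedge n$ and $A$ by $A\cap\{\nu\le n\}$.

Consider the following trial. Test repeatedly at fidelity $\tau=\sqrt\delta/c$, which costs $\delta/c$ per test, and let $X_k$ be the posterior mean after $k$ tests. Launch when $cX_k\ge1/2$. Discard when $cX_k\le-\beta$, or after $n$ tests without a launch.

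The process $cX_k$ is a centered Gaussian martingale with variance $k\delta/(1+k\delta/c^2)$. As $c\to\infty$, the vector $(cX_1,\dots,cX_n)$ therefore converges in distribution to $(S_1,\dots,S_n)$, with bounded second moments. The limit puts no mass on the thresholds. So $q$ converges to a positive limit, and $cg/q$ converges to the truncated ratio above. By (A.11), $\mathrm{OPT}\ge(1-\varepsilon)/(4c)$ for all large $c$ and $N$.

Thus $\mathrm{OPT}/\mathrm{ONE}\ge(1-\varepsilon)\lambda$. The last assertion follows from Theorem 1 and $\mathrm{PLAN}\le\mathrm{ONE}$. ■

### Proof of Proposition 1

A single test improves on $\max\{\mu,y\}$ by $s(\tau)L(|\mu-y|/s(\tau))-w(\tau)$. This is positive exactly when $|\mu-y|<r(\tau)$.

By Claim 5, after subtracting $y$ from all values, no policy earns more than $y+E(\mu-y+W)^+$. This equals $\max\{\mu,y\}$ whenever $|W|\le|\mu-y|$ almost surely. Lemma 1 then gives (i).

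For (ii), normalize $\sigma=1$ and let $r\ge1$. It suffices to verify (A.6) with

$$T=1,\qquad b^2=r^2+1+4\log(r^2+2),\qquad p_0=r^2 .$$

At $p_0$ we have $s^2=r^2/(1+r^2)\ge1/2$ and $z=r/s=\sqrt{r^2+1}$. Hence $\phi(b)=\phi(z)/(r^2+2)^2$. Also $b>2$, so $2(2\Phi(b)-1)>\sqrt2\ge1/s$.

The standard Mills ratio bound $\bar\Phi(x)/\phi(x)\le(x^2+2)/(x^3+3x)$, valid for $x>0$, gives $L(x)\ge\phi(x)/(x^2+3)$. Therefore

$$
\frac{p_0\,\phi(b)}{2(2\Phi(b)-1)}\le\frac{s\,r^2\phi(z)}{(r^2+2)^2}\le\frac{s\,\phi(z)}{r^2+4}\le sL(z)=\ell(p_0),\qquad\phi(b)\le\frac{\phi(r)}{r^2+3}\le L(r).\qquad■
$$

### Proof of Proposition 2

(i) Take one prototype from Theorem 2, with $c$ large, and lower its mean to $-1/(4\lambda c)$. The single-test calculation above and Claim 7 with $\bar r=0$ give $\mathrm{ONE}=0$. The trial from that proof, with its thresholds shifted by the same amount, earns $g-q/(4\lambda c)$. This is positive, because $cg/q$ can be made arbitrarily close to $1/4$.

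(ii) Take one $N(0,1)$ prototype. Splitting precision $p$ into $n$ equal tests costs $cn(p/n)^{\alpha/2}$, which tends to $0$ as $n\to\infty$. Hence $\mathrm{OPT}=\phi(0)$ for every $c$. However, $\mathrm{ONE}\le\sup_{\tau\ge0}\{\phi(0)\tau-c\tau^\alpha\}$, which tends to $0$ as $c\to\infty$.

(iii) Let $q_0>0$ be the probability that a random walk from $0$ with $N(1/2,1)$ steps never becomes negative, and put $a=q_0/18$. Let $\mathbf P_i=B_i-\varepsilon$, where the $B_i$ are independent Bernoulli variables with mean $\varepsilon$. Let $w_i(\tau)=a\varepsilon\tau^2$.

*Single tests.* For a test of precision $p$, let $\Lambda$ be the likelihood ratio of $B=1$ to $B=0$. Let $E_0$ denote expectation given $B=0$, so that $E_0(\Lambda-1)^2=e^p-1$. The posterior mean $X$ satisfies

$$
X=\frac{\varepsilon(1-\varepsilon)(\Lambda-1)}{1-\varepsilon+\varepsilon\Lambda},\qquad EX^2=E_0\big[(1-\varepsilon+\varepsilon\Lambda)X^2\big]\le\varepsilon^2(e^p-1).
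$$

Put $\bar r=\varepsilon e^{1/a}/4$. If $p\le1/a$, convexity gives $e^p-1\le ap\,e^{1/a}$, and so

$$E(X-\bar r)^+\le EX^2/(4\bar r)\le a\varepsilon p .$$

If $p>1/a$, then $E(X-\bar r)^+\le E(X+\varepsilon)=\varepsilon\le a\varepsilon p$. By Claim 7, $\mathrm{ONE}\le\varepsilon e^{1/a}/4$ for every $N$.

*Retests.* Test at fidelity $1$, obtaining measurements $m_1,m_2,\dots$, and let $S_k=\sum_{j\le k}(m_j+\varepsilon-1/2)$. Discard as soon as $S_k<0$. Launch if the prototype survives $n=\lceil16\log(1/\varepsilon)\rceil$ tests.

Given $B=1$, the prototype survives with some probability $q_1\ge q_0$. Given $B=0$, we have $\Pr(S_k\ge0)\le e^{-k/8}$. In that case it survives with probability at most $\varepsilon^2$, and the expected number of tests is at most $\sum_{k\ge0}e^{-k/8}<9$. This trial therefore has

$$
q\le\varepsilon(q_1+\varepsilon),\qquad g\ge\varepsilon(1-\varepsilon)q_1-\varepsilon^3-a\varepsilon(9+\varepsilon n).
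$$

Since $9a\le q_1/2$, we get $g/q\ge1/2-o(1)$ as $\varepsilon\to0$. By (A.11), $\mathrm{OPT}\ge1/3$ for small $\varepsilon$ and sufficiently large $N$, while $\mathrm{ONE}=O(\varepsilon)$. ■
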